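\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\orth}{\operatorname{orth}}
\newcommand{\BSR}{\operatorname{BSR}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SO}{\operatorname{SO}}

\begin{document}

\title{The SOS Rank of Biquadratic Forms with Few Cross Terms via Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
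The SOS rank of a biquadratic form is the least number of squares of bilinear forms that add up to it. Its maximum over all $m\times n$ sums of squares is denoted $\BSR(m,n)$. Chen used the orthogonality method to show that a $5\times4$ form with two cross terms has SOS rank $12$, two more than the Zarankiewicz number $z(5,4)$. In this paper we ask how much a given number of cross terms can achieve. We first give an explicit $n\times n$ form with $n-1$ cross terms and SOS rank $n(n+1)/2-1$. We then prove that, for every $\varepsilon>0$ and all sufficiently large $m$ and $n$, some form with $O_\varepsilon(m+n)$ cross terms has SOS rank at least $(1/\sqrt2-\varepsilon)mn$. The constant $1/\sqrt2$ is best possible, even for forms with arbitrarily many cross terms. The order $m+n$ is best possible for lower bounds obtained by the orthogonality method. For $n\times n$ forms with at most $t$ cross terms, the largest rank that this method certifies has order $\min\{n^2,\,n^{3/2}+t^2\}$.
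\end{abstract}

\newpage

\section{Introduction}

Let
\[
P(\bx,\by)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_ix_ky_jy_l
\]
be a real $m\times n$ biquadratic form that is a sum of squares (SOS) of bilinear forms. The least number of squares in such a decomposition is the \emph{SOS rank} $\sos(P)$. A \emph{cross term} of $P$ is a monomial that occurs in $P$ and is not a pure square $x_i^2y_j^2$.

Write $\BSR(m,n)$ for the largest SOS rank of an $m\times n$ sum of squares. The inequality $\binom{\BSR(m,n)+1}{2}\le\binom{m+1}{2}\binom{n+1}{2}$, see \cite[Theorem 1.1]{BSSV22} or \cite[Proposition 2.1]{BDZ26}, gives
\begin{equation}\label{eq:upper}
\BSR(m,n)\le\sqrt{m(m+1)n(n+1)/2}.
\end{equation}
Blekherman, Dunbar and Zhou \cite[Theorem 1.3]{BDZ26} recently placed $\BSR(n,n)/n^2$ asymptotically between $1-1/\sqrt2$ and $1/\sqrt2$.

Many explicit lower bounds come from the \emph{orthogonality method} of Xu, Cui and Qi \cite{XCQ26}. A decomposition of $P$ into $r$ squares attaches a vector $\bv_{ij}\in\R^r$ to each monomial $x_iy_j$, and the coefficients of $P$ force many of these vectors to be orthonormal. We write $\orth(P)$ for the best bound obtainable in this way when linear combinations of the $\bv_{ij}$ are also allowed (Definition~\ref{def:orth}). With no cross terms, the method reaches the Zarankiewicz number $z(m,n)$, the largest number of edges in a $C_4$-free $m\times n$ bipartite graph \cite{CQX26}. Chen \cite{Che26} added two binomial squares, or \emph{$2$-edges}, to an extremal $5\times4$ graph and obtained SOS rank $12=z(5,4)+2$; see also \cite[Theorem 6.1]{QCX26}. That form has only two cross terms, and one of them is of the degenerate type $x_ix_ky_j^2$. It is now known that $\BSR(5,4)=13$ \cite{XQ26}.

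Larger constructions with $2$-edges were developed in \cite{QCX26,LQ26,OQY26}. When the $2$-edges are disjoint, the rank is at most $(mn+z(m,n))/2$ \cite{LQ26}, so its ratio to $mn$ is asymptotically at most $1/2$. When they may share monomials, higher ranks have been obtained for four and five columns \cite{OQY26}. In these constructions each added square produces a cross term, and a cross term comes from at most two squares. Thus $t$ cross terms raise the rank above $z(m,n)$ by at most $2t$. Chen's proof suggests a reason to keep $t$ small, since almost every step of it uses a \emph{missing} cross term. How large can the SOS rank be when almost all cross terms are missing?

We show that it can be almost as large as for arbitrary forms. For every $\varepsilon>0$ and all sufficiently large $m,n$ we construct a form $P$ with $O_\varepsilon(m+n)$ cross terms and
\[
\sos(P)\ \ge\ \orth(P)\ \ge\ \Big(\frac1{\sqrt2}-\varepsilon\Big)mn .
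\]
So all but $O_\varepsilon(m+n)$ of the roughly $m^2n^2/4$ possible cross terms are absent, and the rank still nearly attains \eqref{eq:upper}. In particular $\BSR(m,n)=(1/\sqrt2+o(1))mn$ as $\min\{m,n\}\to\infty$. In the other direction, we prove that a form with $t$ cross terms satisfies
\[
\orth(P)\le z(m,n)+\min\{2t,m\}\min\{2t,n\}.
\]
Hence the method needs on the order of $m+n$ cross terms to certify a fixed fraction of $mn$. If all cross terms are of Chen's degenerate type, the bound improves to $z(m,n)+t$.

The construction uses many squares whose cross terms cancel, as in Lagrange's identity. The few surviving cross terms force the cancellation to occur in every decomposition. Forms made of pure squares and terms $x_ix_jy_iy_j$ go back to Choi \cite{Cho75}. Two other ingredients are known: the use of a space of forms with linearly independent products, as in \cite{BSSV22}, and the forcing of linear relations among the $\bv_{ij}$ by positivity, as in \cite{XCQ26,Che26} and \cite[Lemma 3.2]{OQY26}.

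Section~2 treats an explicit form with $n-1$ cross terms and SOS rank $n(n+1)/2-1$. Section~3 prepares the subspaces used in the main construction, which is carried out in Section~4. Section~5 proves the upper bounds for the method, and Section~6 contains concluding remarks.

\section{A Form with $n-1$ Cross Terms in $n\times n$ Variables}

We first fix notation. Put $[n]=\{1,\dots,n\}$. A \emph{cell} is a pair $(i,j)$, and $E_{ij}$ is the corresponding matrix unit. A bilinear form $\ell$ is also viewed as a linear function on matrices, with $\ell(\bx\by^T)=\ell(\bx,\by)$. For a decomposition $P=\ell_1^2+\dots+\ell_r^2$ put
\[
\bv(A)=(\ell_1(A),\dots,\ell_r(A)),\qquad \bv_{ij}=\bv(E_{ij}),\qquad G(A,B)=\bv(A)\cdot\bv(B).
\]
We call $G$ a \emph{Gram form} of $P$ and identify it with the tensor $\sum_s\ell_s\otimes\ell_s$. The Gram forms of $P$ are exactly the positive semidefinite symmetric tensors that multiply out to $P$, and $\sos(P)$ is their least rank.

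\begin{Def}\label{def:orth}
The number $\orth(P)$ is the largest $N$ for which there are matrices $A_1,\dots,A_N$ such that $\bv(A_1),\dots,\bv(A_N)$ are orthonormal in every SOS decomposition of $P$.
\end{Def}

Clearly $\sos(P)\ge\orth(P)$. In \cite{Che26} the $A_s$ are twelve matrix units.

Let $D=G'-G$ be the difference of two Gram forms of $P$. Comparing coefficients and values of $P$ gives
\begin{equation}\label{eq:rect}
D(E_{ij},E_{kl})=-D(E_{il},E_{kj}),\qquad D(A,A)=0\ \text{ if }\operatorname{rank}A=1.
\end{equation}
Since $G$ and $G'$ are positive semidefinite,
\begin{equation}\label{eq:force}
G(A,A)=D(A,A)=0\quad\Longrightarrow\quad D(A,\cdot)=0 .
\end{equation}
A cell $(i,j)$ is a \emph{hole} if $x_i^2y_j^2$ is missing from $P$. For a hole, \eqref{eq:force} gives $D(E_{ij},\cdot)=0$. Hence $D(E_{ij},E_{kl})=0$ whenever one of the \emph{opposite} cells $(i,l)$, $(k,j)$ is a hole.

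A space $W$ of bilinear forms is \emph{free} if multiplication is injective on $\Sym^2W$. Equivalently, the pairwise products of a basis of $W$ are linearly independent.

\begin{Def}\label{def:Pn}
For $n\ge2$ let
\[
P_n=\sum_{i<j}\big(4x_i^2y_j^2+x_j^2y_i^2\big)+3\sum_{i<n}x_i^2y_i^2+(n-1)(2n-1)\,x_n^2y_n^2-(4n+2)\sum_{i<n}x_ix_ny_iy_n .
\]
\end{Def}

This form has exactly $n-1$ cross terms.

\begin{Thm}\label{thm:Pn}
The form $P_n$ has a unique Gram form, and $\sos(P_n)=\orth(P_n)=n(n+1)/2-1$.
\end{Thm}

\begin{proof}
\textbf{Upper bound.}
Put $z_i=x_iy_i$ and $p_{ij}=2x_iy_j-x_jy_i$ for $i<j$. Expanding shows that
\begin{equation}\label{eq:Pn}
P_n=\sum_{i<j}p_{ij}^2+\sum_{i<n}(z_i-z_n)^2+2\Big(\sum_{i<n}(z_i-z_n)\Big)^2 ,
\end{equation}
where the terms $z_iz_j$ with $i<j<n$ cancel. This is a positive definite quadratic form in the $n(n+1)/2-1$ independent forms $p_{ij}$ and $z_i-z_n$. Let $W$ be their span.

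\textbf{Lower bound.}
In any decomposition of $P_n$, the quantity
\begin{multline*}
\Big\|\sum_i\bv_{ii}\Big\|^2+\frac12\sum_{i<j}\|\bv_{ij}+2\bv_{ji}\|^2\\
=\sum_i\|\bv_{ii}\|^2+\sum_{i<j}\Big(\tfrac12\|\bv_{ij}\|^2+2\|\bv_{ji}\|^2+2(\bv_{ii}\cdot\bv_{jj}+\bv_{ij}\cdot\bv_{ji})\Big)
\end{multline*}
is a fixed linear combination of the coefficients of $P_n$. It vanishes for \eqref{eq:Pn}, so it always vanishes. Thus $\sum_i\bv_{ii}=0$ and $\bv_{ij}=-2\bv_{ji}$ for $i<j$. This says that every form in the decomposition lies in $W$.

It remains to show that the span of all $p_{ij}$ and $z_i$ is free. Give $x_i$ and $y_i$ the degree $\be_i\in\mathbb Z^n$, and compare products of equal degree. The degrees $4\be_i$ and $3\be_i+\be_j$ contain one product each. In degree $2\be_i+2\be_j$ there are two products, and only one contains $x_i^2y_j^2$. In degree $2\be_i+\be_j+\be_k$ there are two products, and only one contains $x_i^2y_jy_k$. Finally let $i<j<k<l$, and suppose that
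\[
\alpha\,p_{ij}p_{kl}+\beta\,p_{ik}p_{jl}+\gamma\,p_{il}p_{jk}=0 .
\]
The coefficients of $x_ix_ky_jy_l$, $x_jx_ly_iy_k$ and $x_ix_jy_ky_l$ give $\gamma=2\alpha$, $\alpha=2\gamma$ and $\beta=-\gamma$. Hence $\alpha=\beta=\gamma=0$. So the Gram form is unique, and its rank is $\dim W$.
\end{proof}

\begin{remark}
With $t=n-1$ cross terms, the rank is $t(t+3)/2$. The cross terms force a relation among the diagonal cells. The \emph{missing} terms $x_ix_jy_iy_j$ then pair the cell $(i,j)$ with the cell $(j,i)$ for all $i,j$ at once. To pass from the ratio $1/2$ to $1/\sqrt2$, we shall replace cells by blocks and pair only part of each block.
\end{remark}

\section{Subspaces with Independent Products}

Throughout this section $\delta$ is a rational number with $1/2<\delta<1/\sqrt2$. The first lemma is the source of the constant $1/\sqrt2$. Its trace estimate is familiar from geometric Brascamp--Lieb data \cite{BCCT08}, and its dimension count is of the kind used for general quiver representations \cite{CB96}.

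A \emph{row space} in $\R^q\otimes\R^d$ is a subspace $\bigoplus_{a=1}^q\xi_a\otimes A_a$, where $\xi_1,\dots,\xi_q$ is an orthonormal basis of $\R^q$ and each $A_a\subset\R^d$ has dimension $\delta d$.

\begin{Lem}\label{lem:four}
There are positive integers $q,d$, with $\delta d$ an integer, that have the following property. For $X=X'=\R^q$ and $Y=Y'=\R^d$, there are row spaces
\[
V_1\subset X\otimes Y,\quad V_2\subset X'\otimes Y',\quad V_3\subset X'\otimes Y,\quad V_4\subset X\otimes Y'
\]
such that $(V_1\otimes V_2)\cap(V_3\otimes V_4)=0$ in $X\otimes X'\otimes Y\otimes Y'$. The property persists if $q$ and $d$ are replaced by any multiples of them.
\end{Lem}

\begin{proof}
Suppose one of the four spaces $X,X',Y,Y'$ is replaced by a direct sum of copies of itself, and the two row spaces involving it by the corresponding direct sums. Then the intersection is replaced by a direct sum of copies of itself. This proves the last assertion. It also allows us to work with $Y=\R^{d_0}$ and $Y'=\R^d$, where $\delta d_0$ is an integer and $d$ is a multiple of $d_0$. Since $\delta^2<1/2$, we can fix $\gamma$ with
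\[
\frac{2\delta-1}{\delta}<\gamma<2(1-\delta).
\]

\textbf{Choice of $V_1$ and $V_3$.}
Choose subspaces $A_a,B_c\subset Y$, for $a,c\in[q]$, of dimension $\delta d_0$, independently and uniformly at random. Let $\Pi_{ac}$ be the orthogonal projection onto $A_a\cap B_c$. Its rank is almost surely $(2\delta-1)d_0$. Given $A_a$, the matrices $\Pi_{a1},\dots,\Pi_{aq}$ are independent, and their law is invariant under the orthogonal group of $A_a$. So their mean is $(2\delta-1)/\delta$ times the projection onto $A_a$. The same holds with the roles of $A_a$ and $B_c$ exchanged. Apply Hoeffding's inequality to each matrix entry and take a union bound. If $q$ is a large power of $2$, we obtain a choice with
\begin{equation}\label{eq:avg}
\Big\|\frac1q\sum_c\Pi_{ac}\Big\|\le\gamma\ \text{ for all }a,\qquad
\Big\|\frac1q\sum_a\Pi_{ac}\Big\|\le\gamma\ \text{ for all }c .
\end{equation}
With the standard basis $\be_1,\dots,\be_q$ put
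\[
V_1=\bigoplus_a\be_a\otimes A_a,\qquad V_3=\bigoplus_c\be_c\otimes B_c,\qquad
U=\bigoplus_{a,c}\be_a\otimes\be_c\otimes(A_a\cap B_c)\subset X\otimes X'\otimes Y .
\]
Whatever $V_2$ and $V_4$ are, the intersection in the lemma lies in $U\otimes Y'$.

\textbf{A trace estimate.}
Let $\omega_1,\dots,\omega_q$ be an orthonormal basis of $\R^q$ with all entries $\pm q^{-1/2}$. Let $L_c\colon U\to X\otimes Y$ contract the factor $X'$ with $\omega_c$, and let $M_a\colon U\to X'\otimes Y$ contract the factor $X$ with $\omega_a$. Then $\sum_cL_c^*L_c$ is the identity of $U$. The operator $L_cL_c^*$ is block diagonal with blocks $q^{-1}\sum_{c'}\Pi_{ac'}$, so it has norm at most $\gamma$ by \eqref{eq:avg}. For a subspace $U'\subset U$ with orthogonal projection $\Pi'$ we get
\[
\dim U'=\sum_c\operatorname{tr}(L_c\Pi'L_c^*)\le\gamma\sum_c\dim L_c(U').
\]
The same estimate holds for the $M_a$. Therefore
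\begin{equation}\label{eq:expand}
\sum_c\dim L_c(U')+\sum_a\dim M_a(U')\ge\frac2\gamma\dim U' .
\end{equation}

\textbf{Choice of $V_2$ and $V_4$.}
Take $d$ so large that $2(1-\delta)d/\gamma>d+\dim U$. We look for $V_2=\bigoplus_c\omega_c\otimes A'_c$ and $V_4=\bigoplus_a\omega_a\otimes B'_a$. View a tensor $T\in U\otimes Y'$ as a linear map $Y'\to U$. The maps of rank $s\ge1$ form a manifold of dimension at most $s(d+\dim U)$. If $T$ lies in the intersection, then $A'_c$ contains the image of $(L_cT)^*$ and $B'_a$ contains the image of $(M_aT)^*$, for all $a,c$.

In the Grassmannian of $\delta d$-dimensional subspaces of $Y'$, those containing a given $r$-dimensional subspace form a set that is empty or has codimension $r(1-\delta)d$. Apply \eqref{eq:expand} to the image of $T$. The tuples $(A'_c,B'_a)$ compatible with $T$ then have codimension at least
\[
2s(1-\delta)d/\gamma>s(d+\dim U).
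\]
So the tuples compatible with some nonzero $T$ form a semialgebraic set of positive codimension. Any tuple outside it has the required property.
\end{proof}

Fix $q,d$ as in Lemma~\ref{lem:four}, and put $b=2d$ and $\kappa=(1-\delta)b$. Then $\kappa$ is an integer and $2\kappa<b$. We use blocks of variables
\[
\bx^i\in\R^q\quad(i\in[K]),\qquad \by^{j,\lambda}\in\R^b\quad(j\in[K],\ \lambda\in[M]),
\]
and call $\lambda$ the \emph{layer}. Let $Z_{ij}^\lambda$ be the space of bilinear forms in $\bx^i$ and $\by^{j,\lambda}$. The layer is omitted from the notation when it is fixed.

\begin{Def}\label{def:frames}
A \emph{frame} is an element $(O,F_1,\dots,F_q)$ of $\SO(q)\times\SO(b)^q$. Write $\xi_a$ for the columns of $O$ and $\eta_{ac}$ for the columns of $F_a$. Suppose that in each layer a frame is given for each ordered pair $(i,j)$ with $i\ne j$. The frame of $(i,j)$ defines a basis
\[
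f^{ij}_{ac}=(\xi_a\cdot\bx^i)(\eta_{ac}\cdot\by^j)\qquad(a\in[q],\ c\in[b])
\]
of $Z_{ij}$. Let $N_{ij}$ be the span of the $f^{ij}_{ac}$ with $c>2\kappa$. Let $W_{ij}=W_{ji}\subset Z_{ij}\oplus Z_{ji}$ be the space with basis
\begin{equation}\label{eq:basis}
f^{ij}_{ac}-f^{ji}_{ac}\quad(c\le2\kappa),\qquad f^{ij}_{ac},\ f^{ji}_{ac}\quad(c>2\kappa).
\end{equation}
\end{Def}

We have $\dim W_{ij}=2\delta qb$ and $W_{ij}\cap Z_{ij}=N_{ij}$. Since $\sum_{a,c}(f^{ij}_{ac})^2=\|\bx^i\|^2\|\by^j\|^2$, the sum of the squares of the forms \eqref{eq:basis} is
\begin{equation}\label{eq:Q}
Q_{ij}=\|\bx^i\|^2\|\by^j\|^2+\|\bx^j\|^2\|\by^i\|^2-2\sum_{a}\sum_{c\le2\kappa}f^{ij}_{ac}f^{ji}_{ac}.
\end{equation}
Let $H_i$ be the set of cells of the diagonal block $(\bx^i,\by^i)$, and let $z_h$ be the monomial of a cell $h$. Every monomial of the last sum in \eqref{eq:Q} can be written uniquely as $z_hz_{h'}$ with $h\in H_i$ and $h'\in H_j$.

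\begin{Prop}\label{prop:frames}
There is an integer $R$, depending only on $q$ and $b$, such that for all $K$ and $M$ the frames can be chosen with the following properties.
\begin{itemize}
\item[\rm(A)] For any four distinct indices and any layers $\lambda,\mu$, multiplication is injective on $\bigoplus W^\lambda_{ij}\otimes W^\mu_{kl}$. The sum runs over the splittings of the four indices into pairs $\{i,j\}$ and $\{k,l\}$. The splittings are ordered if $\lambda\ne\mu$ and unordered if $\lambda=\mu$.
\item[\rm(B)] For any set $I$ of at most three indices and any layers $\lambda,\mu$, the sum of the spaces $N^\lambda_{ij}$ and $N^\mu_{ij}$, over distinct $i,j\in I$, is free.
\item[\rm(C)] In each layer there are weights $w_{ij}=w_{ji}>0$, vectors $u_h\in\R^R$ and a matrix $J=\operatorname{diag}(J_1,\dots,J_R)$ with $J_\rho=\pm1$ such that, for all $i\ne j$,
\[
w_{ij}\sum_a\sum_{c\le2\kappa}f^{ij}_{ac}f^{ji}_{ac}=\sum_{h\in H_i}\sum_{h'\in H_j}(u_h^TJu_{h'})\,z_hz_{h'} .
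\]
\end{itemize}
\end{Prop}

\begin{proof}
Definition~\ref{def:frames} also makes sense for complex frames, with the bilinear dot product. Each instance of (A) or (B) says that a matrix has full column rank. The entries of this matrix are polynomials in at most $12$ frames from each of at most two layers. We first show that each instance holds for some complex frames.

\textbf{Property (B).}
Take $O=I_q$ in every frame. The span of the $\eta_{ac}$ with $c>2\kappa$ has dimension $(2\delta-1)b<b/2$. So we can choose the frames so that any two of these spans meet only in $0$. The space in (B) is then $\bigoplus_rx_rN_r$, where $x_r$ runs over the scalar $x$-variables and the $N_r$ are spaces of linear forms in $\by$ with $N_r\cap N_{r'}=0$ for $r\ne r'$. Consider a relation among the products. Its $x_r^2$ part is an element of $\Sym^2N_r$ that multiplies out to zero, so it vanishes. Its $x_rx_{r'}$ part is a skew-symmetric tensor in $N_r\otimes N_{r'}$. Such a tensor lies in $\bigwedge^2(N_r\cap N_{r'})=0$.

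\textbf{Property (A).}
Write $\C^b=Y^+\oplus Y^-$ with $Y^\pm$ isotropic of dimension $d$. Let $\mathcal F$ be the set of pairs of subspaces $A^\pm\subset Y^\pm$ of dimension $\delta d$ such that $A^+$ contains $Y^+\cap(A^-)^\perp$. This is a flag variety, so it is irreducible. Since $1-\delta<\delta$, each of $A^+$ and $A^-$ can be prescribed on its own. For a pair in $\mathcal F$, the space $S=(A^+\oplus A^-)^\perp$ is isotropic of dimension $\kappa$.

Assign a point of $\SO(q,\C)\times\mathcal F^q$ to each ordered pair $(i,j)$ in each layer. It defines a subspace
\[
V_{ij}=\bigoplus_a\xi_a\otimes(A_a^+\oplus A_a^-)=\bigoplus_a\xi_a\otimes S_a^\perp
\]
of the complexification of $Z_{ij}$. We claim that $V_{ij}\oplus V_{ji}$ is a limit of spaces $W_{ij}$.

Use primes for the data of $(j,i)$. Split the span of the first $2\kappa$ coordinate vectors of $\C^b$ into isotropic halves $\Omega^+\oplus\Omega^-$. By Witt's theorem there are complex orthogonal matrices with $F_a\Omega^+=S_a$ and $F'_a\Omega^-=S'_a$. Since $2\kappa<b$, we can make their determinants $1$ by changing the sign of the last column. Let $g_\tau\in\SO(b,\C)$ act by $\tau^{\pm1}$ on $\Omega^\pm$ and fix the other coordinate vectors. Use $F_ag_\tau$ in the frame of $(i,j)$ and $F'_a$ in the frame of $(j,i)$. The differences in \eqref{eq:basis} then span the same space as the forms
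\[
(\xi_a\cdot\bx^i)(F_ag_\tau u\cdot\by^j)-(\xi'_a\cdot\bx^j)(F'_au\cdot\by^i),\qquad u\in\Omega^+\cup\Omega^- .
\]
Divide those with $u\in\Omega^+$ by $\tau$, and let $\tau\to\infty$. The limits span the spaces $\xi_a\otimes S_a$ and $\xi'_a\otimes S'_a$. Moreover $S_a$ and the last $b-2\kappa$ columns of $F_a$ together span $S_a^\perp$, and likewise for $S'_a$. This proves the claim.

Injectivity is an open condition, so it suffices to verify (A) with each $W_{ij}$ replaced by $V_{ij}\oplus V_{ji}$. The multiplication map now splits according to the blocks of variables that occur. The part in $\bx^i,\bx^k,\by^{j,\lambda},\by^{l,\mu}$ is injective exactly when
\[
(V^\lambda_{ij}\otimes V^\mu_{kl})\cap(V^\lambda_{kj}\otimes V^\mu_{il})=0 .
\]
This condition splits further into four, according to the summands $Y^\pm$ of the two $y$-blocks. Each of the four involves four different ordered pairs, so it can be satisfied by Lemma~\ref{lem:four}. (We change the sign of a basis vector if needed to get determinant $1$.) These are finitely many nonempty Zariski open conditions on an irreducible variety. Hence they can be satisfied simultaneously.

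\textbf{Real frames and property (C).}
The Cayley transform $S\mapsto(I-S)(I+S)^{-1}$ maps the real skew-symmetric matrices onto a Zariski dense subset of the irreducible complex special orthogonal group. Let $\mathfrak g$ be the space of real skew-symmetric tuples $\sigma=(S_0,S_1,\dots,S_q)$ of orders $q,b,\dots,b$. Each $\sigma$ thus gives a real frame. Put $\Delta(\sigma)=\prod_{a=0}^q\det(I+S_a)>0$. The coefficients of $\Delta(\sigma)\,\xi_a\otimes\eta_{ac}$ are polynomials in $\sigma$ of degree at most $q(b+1)$.

For each layer choose a polynomial map $\psi\colon\R^2\to\mathfrak g$ of degree at most $11$, and give $(i,j)$ the frame of $\psi(i,j)$. The values of $\psi$ at any $12$ distinct points can be prescribed. So each instance of (A) or (B) fails only on a proper algebraic subset of the space of coefficients of these maps. Choose the maps outside the finitely many bad subsets.

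Put $w_{ij}=\Delta(\psi(i,j))\Delta(\psi(j,i))$, and let $\Gamma(h,h')$ be the coefficient of $z_hz_{h'}$ on the left side of (C). For fixed positions of $h$ and $h'$ within their blocks, $\Gamma(h,h')$ is a polynomial in $(i,j)$ of degree at most $22q(b+1)$. Use the same polynomials to define $\Gamma$ when $i=j$. Then $\Gamma$ is a real symmetric matrix of rank at most
\[
R=qb\,\big(22q(b+1)+1\big).
\]
Diagonalizing it gives $\Gamma(h,h')=u_h^TJu_{h'}$.
\end{proof}

\section{A Form of Nearly Maximal Rank in $m\times n$ Variables}

We now cancel almost all cross terms of the forms $w_{ij}Q_{ij}$. Keep the data of Proposition~\ref{prop:frames}, with $K=pL$. Divide $[K]$ into $p$ \emph{groups} of size $L$. Write $g(i)\in[p]$ for the group of $i$, and put $g(h)=g(i)$ for $h\in H_i$.

We call the variables $\bx^i,\by^{j,\lambda}$ and their cells \emph{main}. Introduce \emph{auxiliary} variables $x^*_{g\rho}$ and $y^{*\lambda}_{g\rho}$ for $0\le g\le p$ and $\rho\in[R]$. The $x^*_{g\rho}$ are shared by all layers. In a fixed layer, let $\mathbf z^*_g$ be the column vector with entries $x^*_{g\rho}y^*_{g\rho}$, $\rho\in[R]$. Choose real matrices $C_0,\dots,C_p$, each with $R$ columns, such that
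\[
C_g^TC_g=(p+1)I_R,\qquad C_g^TC_{g'}=J\quad(g\ne g').
\]
They exist because the prescribed block matrix is diagonally dominant, and hence positive definite. Put $T_0=C_0$ and $T_g=C_g-C_0$ for $g\ge1$. For distinct $g,g'\in[p]$ we have
\begin{equation}\label{eq:T}
T_g^TC_{g'}=0,\qquad T_g^TT_{g'}=(p+1)I_R-J .
\end{equation}

\begin{Def}\label{def:P}
In each layer $\lambda$ let
\begin{align*}
P^\lambda={}&\Big\|\sum_{i=1}^K\sum_{h\in H_i}z_h\,C_{g(h)}u_h+\sum_{g=0}^pT_g\mathbf z^*_g\Big\|^2
+\sum_{\substack{i<j\\ g(i)\ne g(j)}}w_{ij}Q_{ij}\\
&+\sum_{1\le g<g'\le p}\ \sum_{\rho=1}^R(p+1-J_\rho)\big(x^*_{g\rho}y^*_{g'\rho}-x^*_{g'\rho}y^*_{g\rho}\big)^2 ,
\end{align*}
and put $P=P^1+\dots+P^M$.
\end{Def}

The form $P$ is displayed as a sum of squares. It involves $qK+R(p+1)$ variables $x$ and $M(bK+R(p+1))$ variables $y$.

\begin{Prop}\label{prop:P}
The form $P$ has at most $Mp(Lqb+2R)^2$ cross terms, and
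\[
\orth(P)\ge\delta qbMK(K-L).
\]
\end{Prop}

\begin{proof}
\textbf{Counting the cross terms.}
Fix a layer. Call the cells of the $H_i$ and the cells $(x^*_{g\rho},y^*_{g\rho})$ \emph{diagonal}, and assign the latter to group $g$. Expand the squared norm in $P^\lambda$, and consider two diagonal cells in distinct groups $g,g'\in[p]$.
\begin{itemize}
\item If both are main, they contribute $2(u_h^TJu_{h'})z_hz_{h'}$. By \eqref{eq:Q} and (C), these terms cancel exactly the cross terms of the $w_{ij}Q_{ij}$.
\item If one is main and one is auxiliary, they contribute nothing, by \eqref{eq:T}.
\item If both are auxiliary, their contributions cancel exactly the cross terms of the last sum in $P^\lambda$, again by \eqref{eq:T}.
\end{itemize}
So each surviving cross term is a product of two diagonal cells in the union of group $0$ and a single group $g\in[p]$. This union has $Lqb+2R$ cells, which proves the first claim.

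For the second claim, let $G$ be the Gram form of the displayed decomposition. Let $G'$ be any Gram form of $P$, and put $D=G'-G$. We show that the restriction $D_0$ of $D$ to the main cells is zero.

\textbf{The diagonal blocks.}
Every cell made of one main and one auxiliary variable is a hole. Hence $D$ vanishes between an auxiliary cell and a main cell, in any two layers. Fix a main diagonal cell $h$, and let $g=g(h)$. Let $E^*_{g\rho}$ be the matrix unit of $(x^*_{g\rho},y^*_{g\rho})$ in the layer of $h$. The cells opposite to two distinct auxiliary diagonal cells from groups $0$ and $g$ of this layer are holes. So by \eqref{eq:rect}, $D$ vanishes on the span of $E_h$, the $E^*_{0\rho}$ and the $E^*_{g\rho}$. This span contains
\[
A_h=E_h-\sum_\rho(u_h)_\rho\,\big(E^*_{0\rho}+E^*_{g\rho}\big).
\]
Since $C_g=T_0+T_g$, we have $G(A_h,A_h)=0$. Now \eqref{eq:force} gives $D(A_h,\cdot)=0$. Evaluating on main cells yields
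\begin{equation}\label{eq:diag}
D_0(E_h,\cdot)=0\quad\text{for every main diagonal cell }h .
\end{equation}
Combining \eqref{eq:diag} with \eqref{eq:rect}, we obtain
\begin{equation}\label{eq:mixed}
\text{the component of }D_0\text{ in }Z^\lambda_{ij}\otimes Z^\mu_{kl}\text{ is zero whenever }i=l\text{ or }j=k .
\end{equation}

\textbf{The off-diagonal blocks.}
If $i\ne j$ lie in the same group, the block $(\bx^i,\by^j)$ consists of holes. Suppose instead that $g(i)\ne g(j)$, and fix a layer, an index $a\in[q]$ and an index $c\le2\kappa$. Let $B$ be the rank-one matrix $\xi_a\eta_{ac}^T$ from the frame of $(i,j)$, placed in the block $(\bx^i,\by^j)$. Let $B'$ be the corresponding matrix for $(j,i)$. All forms in the displayed decomposition vanish on $B+B'$. Also $D(B,B)=D(B',B')=0$ by \eqref{eq:rect}, and $D(B,B')=0$ by \eqref{eq:mixed}. Hence $D(B+B',\cdot)=0$ by \eqref{eq:force}.

The forms in $Z_{ij}\oplus Z_{ji}$ that vanish on all these matrices $B+B'$ are exactly those of $W_{ij}$. Together with \eqref{eq:diag}, this shows that
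\[
D_0\in\Sym^2W,\qquad\text{where }\ W=\bigoplus_{\lambda}\ \bigoplus_{i<j,\ g(i)\ne g(j)}W^\lambda_{ij}.
\]

\textbf{Orthogonality.}
By \eqref{eq:rect}, the tensor $D_0$ multiplies out to zero. Grade monomials by the multiset of their four block indices and the multiset of their two layers. Each $W^\lambda_{ij}$ is homogeneous, so each homogeneous part of $D_0$ also multiplies out to zero. The parts with four distinct indices vanish by (A).

Any other part is a sum of components $\Theta\in W^\lambda_{ij}\otimes W^\mu_{il}$ with a common index $i$, where possibly $j=l$. By \eqref{eq:mixed},
\[
\Theta=\Theta'+\Theta'',\qquad \Theta'\in Z^\lambda_{ij}\otimes Z^\mu_{il},\quad \Theta''\in Z^\lambda_{ji}\otimes Z^\mu_{li}.
\]
Projecting the second factor of $\Theta$ to $Z^\mu_{il}$ gives $\Theta'$. So $\Theta'$ lies in $W^\lambda_{ij}\otimes Z^\mu_{il}$, and hence in $N^\lambda_{ij}\otimes Z^\mu_{il}$. Projecting the first factor instead, we conclude that $\Theta'\in N^\lambda_{ij}\otimes N^\mu_{il}$. In the same way $\Theta''\in N^\lambda_{ji}\otimes N^\mu_{li}$. So this part of $D_0$ lies in the symmetric square of one of the spaces in (B), and it vanishes too.

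Thus $D_0=0$, and all Gram forms of $P$ agree with $G$ on the main cells. On the off-diagonal main blocks, $G$ has rank
\[
\dim W=M\cdot\frac{K(K-L)}2\cdot2\delta qb .
\]
We can therefore choose $\dim W$ matrices supported on these blocks that are orthonormal for $G$. They are orthonormal for every Gram form of $P$.
\end{proof}

\begin{Thm}\label{thm:main}
For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ such that, for all $m,n\ge C$, there is an $m\times n$ SOS biquadratic form $P$ with at most $C(m+n)$ cross terms and
\[
\sos(P)\ge\orth(P)\ge\Big(\frac1{\sqrt2}-\varepsilon\Big)mn .
\]
\end{Thm}

\begin{proof}
By symmetry assume $m\le n$. Choose a rational $\delta\in(1/2,1/\sqrt2)$ and $\theta\in(0,1)$ with
\[
\delta\,\frac{(1-\theta)^3}{(1+\theta)^2}\ge\frac1{\sqrt2}-\varepsilon .
\]
By the last assertion of Lemma~\ref{lem:four}, we may choose $q$ and $b$ with $b\le\theta q$. Take $R$ from Proposition~\ref{prop:frames}, and then an integer $L$ with $2R\le\theta bL$. All these numbers depend only on $\varepsilon$. Put
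\[
p=\Big\lfloor\frac{m}{(1+\theta)qL}\Big\rfloor,\qquad K=pL,\qquad M=\Big\lfloor\frac{n}{(1+\theta)bK}\Big\rfloor ,
\]
and let $m$ be so large that $p\ge1/\theta$. We have $R(p+1)\le\theta bK\le\theta qK$. So the form of Definition~\ref{def:P} uses at most $m$ variables $x$ and at most $n$ variables $y$. Since $(1+\theta)bK\le\theta m\le\theta n$, we also have
\[
qK\ge\frac{1-\theta}{1+\theta}\,m,\qquad MbK\ge\frac{1-\theta}{1+\theta}\,n,\qquad 1-\frac LK\ge1-\theta .
\]
Proposition~\ref{prop:P} now gives the bound on $\orth(P)$. It also bounds the number of cross terms by $n(Lqb+2R)^2/(bL)$, because $Mp\le n/(bL)$.
\end{proof}

\begin{remark}
By \eqref{eq:upper}, the constant $1/\sqrt2$ cannot be increased, and
\[
\BSR(m,n)=\big(1/\sqrt2+o(1)\big)mn\qquad\text{as }\min\{m,n\}\to\infty .
\]
\end{remark}

\begin{remark}
The lower bounds on $\sos$ in Theorems~\ref{thm:Pn} and~\ref{thm:main} also hold for suitable positive definite forms with the same cross terms. Indeed, the coefficients of a form determine the norms $\|\bv_{ij}\|$, so the sums of $r$ squares form a closed set. Adding a small positive multiple of $\|\bx\|^2\|\by\|^2$ therefore does not lower the SOS rank, and it creates no cross term.
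\end{remark}

\section{The Limit of the Orthogonality Method}

\begin{Thm}\label{thm:limit}
Let $P$ be an $m\times n$ SOS biquadratic form with $t$ cross terms. Then
\[
\orth(P)\le z(m,n)+\min\{2t,m\}\min\{2t,n\}.
\]
If every cross term has the degenerate form $x_ix_ky_j^2$, then $\orth(P)\le z(m,n)+t$.
\end{Thm}

\begin{proof}
\textbf{Separating the pure squares.}
We first write
\begin{equation}\label{eq:sep}
P=\ell_1^2+\dots+\ell_r^2+\sum_{(i,j)\in S}a_{ij}x_i^2y_j^2,\qquad a_{ij}>0,
\end{equation}
with $r$ small. In general, set to zero all variables that occur in no cross term. What remains is an SOS form in at most $\min\{2t,m\}$ variables $x$ and $\min\{2t,n\}$ variables $y$. The discarded terms are pure squares. This gives \eqref{eq:sep} with $r\le\min\{2t,m\}\min\{2t,n\}$.

In the degenerate case $P=\sum_jy_j^2q_j(\bx)$ with each $q_j$ positive semidefinite. Split $q_j$ along the connected components of the graph of its cross terms. A component with $s$ variables has at least $s-1$ cross terms. After subtracting a suitable nonnegative multiple of one $x_i^2$, it is positive semidefinite and singular, so it is a sum of at most $s-1$ squares. This gives \eqref{eq:sep} with $r\le t$.

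\textbf{Finding a $C_4$-free graph.}
It remains to prove $\orth(P)\le r+z(m,n)$. Let $V$ be the span of $\orth(P)$ matrices as in Definition~\ref{def:orth}. All Gram forms of $P$ restrict to the same positive definite form on $V$. Let $V_0\subset V$ be the common kernel of $\ell_1,\dots,\ell_r$, so that $\dim V_0\ge\orth(P)-r$. By \eqref{eq:sep}, each nonzero $A\in V_0$ has a nonzero entry in $S$. Call the lexicographically first such cell its \emph{leading cell}. By Gaussian elimination there are exactly $\dim V_0$ different leading cells.

Suppose four leading cells form a rectangle with rows $i<k$ and columns $j<l$. These cells lie in $S$. So adding a small multiple of the quadratic form $A_{ij}A_{kl}-A_{il}A_{kj}$ to the Gram form of \eqref{eq:sep} gives another Gram form of $P$. Hence this quadratic form vanishes on $V$, and polarization gives
\[
A_{ij}B_{kl}+A_{kl}B_{ij}-A_{il}B_{kj}-A_{kj}B_{il}=0\qquad(A,B\in V).
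\]
Take $A,B\in V_0$ with leading cells $(i,l)$ and $(k,j)$, respectively. Then $A_{ij}=B_{ij}=B_{il}=0$, so $A_{il}B_{kj}=0$. This is a contradiction. The leading cells therefore form a $C_4$-free graph, and $\dim V_0\le z(m,n)$.
\end{proof}

\begin{Cor}\label{cor:order}
\begin{itemize}
\item[\rm(i)] Fix $c>0$ and let $\min\{m,n\}\to\infty$. An $m\times n$ SOS form with $\orth(P)\ge cmn$ has at least $(c/2-o(1))\max\{m,n\}$ cross terms.
\item[\rm(ii)] For $n\ge2$ and $t\ge0$, the maximum of $\orth(P)$ over $n\times n$ SOS forms with at most $t$ cross terms lies between two absolute positive constants times $\min\{n^2,\,n^{3/2}+t^2\}$.
\end{itemize}
\end{Cor}

\begin{proof}
We use the classical estimates $z(m,n)\le m\sqrt n+n$ and $z(n,n)=\Theta(n^{3/2})$ \cite{KST54,Rei58}. With Theorem~\ref{thm:limit} they give (i) and the upper bound in (ii).

For the lower bound, take the sum of $x_i^2y_j^2$ over the edges of an extremal $C_4$-free graph. It has no cross terms. Any two of its cells share a row or a column, or have an opposite hole. So by \eqref{eq:rect} this form has $\orth=z(n,n)$, as in \cite[Theorem 5.1]{CQX26}. For $t\ge1$, the form $P_s$ with $s=\min\{t+1,n\}$ has at most $t$ cross terms and $\orth(P_s)=s(s+1)/2-1$. The better of these two forms gives the bound.
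\end{proof}

\section{Concluding Remarks}

Within the orthogonality method, cross terms of the degenerate type $x_ix_ky_j^2$, used alone, gain at most one square each over the Zarankiewicz number. General cross terms can gain quadratically. For each $\varepsilon>0$, linearly many of them bring the rank within a factor $1-\varepsilon$ of $\BSR(m,n)$ once both dimensions are large.

Two questions remain. The constant $C(\varepsilon)$ given by our proof is very large, and we do not know whether it can be made independent of $\varepsilon$ in the bound on the number of cross terms. Also, Theorem~\ref{thm:limit} bounds $\orth(P)$ and not $\sos(P)$. It leaves open whether an $n\times n$ form with $o(n)$ cross terms can have SOS rank of order $n^2$ for reasons that orthogonality does not detect.

\end{document}
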